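\documentclass[pra,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}[1][]{\par\noindent\emph{Proof#1.}\ }{\hfill$\square$\par\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Expurgated quantum codes from constrained Gaussian ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
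We prove a one-shot coding theorem for entanglement transmission over any finite-dimensional quantum channel. The codewords are Gaussian vectors, corrected so that a chosen set of Knill--Laflamme equations holds exactly. For memoryless channels this gives an expurgated error exponent in Gallager form, valid for every input state. With the maximally mixed input, the exponent is at least Barg's stabilizer bound wherever the latter is defined. For weak amplitude damping at low rates it is strictly larger than both that bound and the regularised Petz--R\'enyi random coding exponent. The same theorem improves the random coding bound for $n$ channel uses, with Gallager parameter $0<s<1$, by a factor of order $n^{-(1+s)/2}$, provided that the joint state of reference and environment does not commute with its environment marginal. The dephasing channel shows that this power of $n$ cannot be improved in general.
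\end{abstract}

\maketitle

\section{Problem and background}

All spaces in this paper are finite-dimensional, and $\log$ has base two. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $\Herm(A)$ for the real Hilbert space of Hermitian operators on $A$, with the trace inner product.

Let $\cN$ be a channel from $A'$ to $B$, with Stinespring isometry $V:A'\to B\ox E$, and let $\rho$ be a state on $A'$. With a copy $A$ of $A'$, put
\[
 \ket{\psi}^{ABE}=\sum_i\ket{i}^A\ox V\sqrt{\rho}\,\ket{i},\qquad
 \sigma=\psi^E,\qquad \omega=\one^A\ox\sigma .
\]
Operators on $E$ are taken to act on the support of $\sigma$, so that $\omega$ is invertible. A code of dimension $N$ consists of an encoding channel $\mathcal E$ from $\CC^N$ to $A'$ and a decoding channel $\mathcal D$ from $B$ to $\CC^N$. We study the least error
\[
 \err(\cN,N)=\min_{\mathcal E,\mathcal D}
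 \Bigl\{1-\bra{\Phi_N}(\mathrm{id}\ox\mathcal D\circ\cN\circ\mathcal E)(\Phi_N)\ket{\Phi_N}\Bigr\},
\]
where $\Phi_N$ is maximally entangled. The corresponding error in trace norm is at most $2\sqrt{\err}$.

Hayden, Shor and Winter \cite{HSW} built codes from Gaussian vectors. Their main theorem assumes projectors $P^B,P^E$ and numbers $0<\epsilon\le1/3$, $0<\eta<1$ and $D,\Delta>0$ with
\begin{equation}\label{eq:hsw}
 \tr\psi(P^B\ox P^E)\ge1-\epsilon,\quad P^B\psi^BP^B\le D^{-1}P^B,\quad
 \rho\le\Delta^{-1}\one,\quad N\le\eta\min\Bigl\{\frac{D}{\operatorname{rank}P^E},\Delta\Bigr\}.
\end{equation}
It bounds the trace norm error by $7\sqrt{\log N}\,\lambda^{1/4}$ for $N\ge2$, where $\lambda=9\sqrt\epsilon+7\sqrt\eta+3Ne^{-N\epsilon^2/4}$. This makes the coherent information $I_c(\rho;\cN)=H(\psi^B)-H(\psi^E)$ an achievable rate. The strongest exponential bound that we know of for arbitrary channels and inputs is due to Berta, Cheng and Yao \cite{BCY}, with a different proof and a sharper constant by Cheng \cite{Cheng}. It reads
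\begin{equation}\label{eq:rc}
 \err(\cN^{\ox n},N)\le O(1)\,N^s2^{-nE_0(s)}\quad(0<s\le1),\qquad
 E_0(s)=-\log\tr\Bigl(\omega^{-\frac{s}{2+2s}}\,\psi^{AE}\,\omega^{-\frac{s}{2+2s}}\Bigr)^{1+s}.
\end{equation}
By duality \cite{TBH}, $E_0(s)/s$ is the Petz--R\'enyi coherent information of $\psi^{AB}$ of order $1/(1+s)$. It is at most $\log|A|$, and tends to $I_c(\rho;\cN)$ as $s\to0$.

Two definitions are needed to state our one-shot theorem. For a real subspace $\cS\subseteq\Herm(A)$ with orthonormal basis $(S_a)$, and a Hermitian operator $\xi$ on $AE$, let
\[
 \ell(\cS)=\Bigl\|\sum_aS_a^2\Bigr\|,\qquad
 \|\xi\|_\sigma^2=\sum_{e,f}\frac{2\,\|\xi_{ef}\|_2^2}{\sigma_e+\sigma_f}
 \ \le\ \|\omega^{-1/4}\xi\,\omega^{-1/4}\|_2^2 .
\]
Here $\xi=\sum_{e,f}\xi_{ef}\ox\ket e\bra f$ in an eigenbasis of $\sigma$, and $\sigma_e$ are the eigenvalues. Neither quantity depends on the choice of basis.

\begin{theorem}\label{thm:oneshot}
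There is an absolute constant $c>0$ with the following property. Let $\cN$ be a channel, $\rho$ an input state and $1\le N\le|A|$. Let $\cS\subseteq\Herm(A)$ be a real subspace with
\begin{equation}\label{eq:budget}
 N\,\ell(\cS)\log(2|A|)\le c .
\end{equation}
Then, for every decomposition $\psi^{AE}=\theta+\xi+\zeta$ into Hermitian operators with $\theta\in\cS\ox\Herm(E)$,
\[
 \err(\cN,N)\le36\bigl(N\|\xi\|_\sigma^2+\|\zeta\|_1\bigr).
\]
The encoder can be chosen isometric.
\end{theorem}

The part $\theta$ costs nothing, however large it is. To use this for memoryless channels, take an operator Schmidt decomposition
\[
 \omega^{-1/4}\psi^{AE}\omega^{-1/4}=\sum_a\sqrt{\lambda_a}\,F_a\ox F'_a,\qquad\lambda_a>0,
\]
with orthonormal families $F_a\in\Herm(A)$ and $F'_a\in\Herm(E)$. For $s\ge1$ define
\begin{equation}\label{eq:Ex}
 W_s=\sum_a\lambda_a^{1/s}F_a^2,\qquad E_x(s)=-\log\tr W_s^{\,s}.
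\end{equation}
These do not depend on the Schmidt decomposition chosen, and $E_x(1)=E_0(1)$.

\begin{theorem}\label{thm:iid}
Let $\cN$ be a channel and $\rho$ an input state, and let $n\ge1$ and $1\le N\le|A|^n$.

(a) For every $s\ge1$,
\[
 \err(\cN^{\ox n},N)\le144\Bigl(\frac{2n\log(2|A|)}{c}\Bigr)^{s-1}N^s\,2^{-nE_x(s)} .
\]
In particular, the error exponent $\sup_{s\ge1}\{E_x(s)-sr\}$ is achievable at every rate $0<r<\log|A|$.

(b) Suppose that $\psi^{AE}$ does not commute with $\one^A\ox\sigma$. For every $0<s<1$ there is a constant $C=C(\cN,\rho,s)$ such that
\[
 \err(\cN^{\ox n},N)\le C\,n^{-(1+s)/2}\,N^s\,2^{-nE_0(s)} .
\]
For $s=1$ the same holds with $n^{-1/2}$ in place of $n^{-(1+s)/2}$.
\end{theorem}

Theorem~\ref{thm:iid} follows by applying Theorem~\ref{thm:oneshot} to $\cN^{\ox n}$ and $\rho^{\ox n}$, with decompositions supplied by appendix~\ref{app:misc}. For (a), take $\zeta=0$, and take $\cS$ and $\xi$ from Lemma~\ref{lem:head} with $\kappa=c/(Nn\log(2|A|))$. Then (\ref{eq:budget}) holds. Schmidt decompositions multiply under tensor products, so the operator $W_s$ of $n$ copies is $W_s^{\ox n}$, which gives the bound. For (b), take $\cS=\{0\}$ and use Lemma~\ref{lem:prefactor}. \hfill$\square$

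\medskip
Part (a) is a quantum counterpart of Gallager's expurgated bound \cite{Gallager}. Differentiating (\ref{eq:Ex}) gives
\[
 E_x'(1)=H\Bigl(\sum_a\hat\lambda_aF_a^2\Bigr)-H(\hat\lambda),\qquad\hat\lambda_a=\lambda_a\Big/\sum_b\lambda_b .
\]
Hence (a) has a strictly larger exponent than (\ref{eq:rc}), for the same input, at every rate $0<r<E_x'(1)$ at which $s=1$ is optimal in (\ref{eq:rc}).

The closest earlier result is due to Barg \cite{Barg}, who expurgated the stabilizer codes used by Hamada \cite{Hamada}; see \cite{MF} for erasure channels. It applies when $A'=B=\CC^q$ with $q$ prime. It depends on $\cN$ only through the distribution $(p_h)$ of the Weyl errors $U_h$, $h\in\mathbb Z_q^2$, in the twirled channel. Its exponent is $\sup_{s\ge1}\{E_{\rm st}(s)-sr\}$, where
\[
 E_{\rm st}(s)=s\log q-s\log\sum_g\Bigl(\sum_h\sqrt{p_hp_{h+g}}\Bigr)^{1/s}.
\]

\begin{proposition}\label{prop:barg}
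For every channel on $\CC^q$, with $q$ prime and $\rho=\one/q$, we have $E_x(s)\ge E_{\rm st}(s)$ for all $s\ge1$.
\end{proposition}

The proof is in appendix~\ref{app:misc}. To see a strict gain, take qubit amplitude damping with decay probability $0<\gamma<1$, and $\rho=\one/2$. Here $\sigma=\operatorname{diag}(1-\gamma/2,\gamma/2)$, and the complementary channel multiplies the three Pauli matrices by $\sqrt\gamma$, $\sqrt\gamma$ and $\gamma$. So the $F_a$ are the identity and the Pauli matrices, divided by $\sqrt2$, and $(\lambda_a)=\frac12(1,u,u,u^2)$ with $u=\sqrt{\gamma/(2-\gamma)}$. Thus
\[
 E_x(s)=s-2s\log(1+u^{1/s}).
\]
The function $E_{\rm st}$ is the same expression with $u=\sqrt\gamma$. Write $r=1-2H_2(x)>0$, with $H_2$ the binary entropy and $\sqrt\gamma\le x<1/2$. Optimising over $s$ gives the exponent
\[
 x\log\frac{2-\gamma}{\gamma}\quad\text{from Theorem~\ref{thm:iid}(a),}\qquad\text{against}\qquad
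 x\log\frac1\gamma\quad\text{from \cite{Barg}.}
\]
The exponent from (\ref{eq:rc}) is at most $1-r$, even after optimising over inputs entangled across arbitrarily many uses. For $\gamma=10^{-4}$ and $x=0.1$, so that $r\approx0.062$, the three numbers are about $1.43$, $1.33$ and $0.94$.

At high rates the exponent in (\ref{eq:rc}) cannot be raised in general, since it is exact for dephasing channels \cite{BCY}. Under its hypothesis, part (b) still improves (\ref{eq:rc}) by a power of $n$ at every rate $0<r<I_c(\rho;\cN)$. The power is the one known for nonsingular classical channels \cite{AW}. It is optimal for qubit dephasing with flip probability $0<p<1/2$ and $\rho=\one/2$, which satisfies the hypothesis. Indeed, $E_0$ is then Gallager's function of the binary symmetric channel, and the converse in \cite{TBR} gives $\err(\cN^{\ox n},N)\ge\Pr\{\mathrm{Bin}(n,p)>k\}$ whenever $\sum_{i\le k}\binom ni\ge2^n/N$. For $N=\lceil2^{nE_0'(s)}\rceil$ and $0<s<1$, this sphere packing bound has order $n^{-(1+s)/2}N^s2^{-nE_0(s)}$ \cite{Elias}.

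With $\cS=\{0\}$, Theorem~\ref{thm:oneshot} also recovers (\ref{eq:rc}) for all channels, and it gives trace norm error $24\sqrt{\epsilon+\eta}$ under (\ref{eq:hsw}); see Lemma~\ref{lem:dual}. We do not count these as new, since one-shot bounds without the factor $\log N$ are well known \cite{DBWR,BDL,CDG,CW}.

\medskip
From \cite{HSW} we take Gaussian vectors, their distortion by $\sqrt\rho$, and their orthonormalisation. The decoder comes from decoupling, as in \cite{HHWY}. The use of the Bures norm $\|\cdot\|_\sigma$ together with Hermitian, rather than positive, approximations is due to Regula and Tomamichel \cite{RT}; see also \cite{RC}. The case $\cS=\{0\}$ of Theorem~\ref{thm:oneshot} adapts their idea to fidelity. What we add is a replacement for expurgation. Instead of deleting codewords, we move them slightly until the Knill--Laflamme equations \cite{KL} for $\cS$ hold, while the fluctuations of all other observables keep their Gaussian size.

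Section~\ref{sec:gauss} states the required fact about Gaussian vectors. Section~\ref{sec:codes} defines the codes, and section~\ref{sec:analysis} proves Theorem~\ref{thm:oneshot}. Appendix~\ref{app:misc} contains the operator estimates, and appendix~\ref{app:gauss} the construction of the corrected vectors.

\section{Constrained Gaussian vectors}\label{sec:gauss}

A standard Gaussian vector $g\in\RR^d$ satisfies $\EE gg^T=\one$ and $\EE(g^TYg-\tr Y)^2=2\|Y\|_2^2$ for every symmetric $Y$. We need a vector that obeys the same upper bounds up to constants, and has no fluctuations at all on a prescribed space of quadratic forms. For spaces of real symmetric matrices, $\ell$ is defined as before.

\begin{lemma}\label{lem:gauss}
There is an absolute constant $c>0$ such that the following holds. Let $d\ge2$, and let $\cL$ be a space of real symmetric $d\times d$ matrices with $\ell(\cL)\ln d\le c$. Then there is a random vector $y\in\RR^d$ with
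\[
 y^TLy=\tr L\quad(L\in\cL),\qquad \EE yy^T\le2\cdot\one,\qquad
 \EE(y^TYy-\tr Y)^2\le18\|Y\|_2^2\quad(Y=Y^T).
\]
\end{lemma}

The proof is in appendix~\ref{app:gauss}. The quantity $\ell$ appears in the work of Barvinok and Rudelson \cite{BR}, who show that these equations have a solution when $\ell(\cL)\dim\cL$ is at most a small constant. In our application $\dim\cL$ is exponentially large, and a bare solution would not suffice: the two moment bounds are what control $\xi$ and $\zeta$.

\section{Random code subspaces}\label{sec:codes}

We draw all $N$ codewords together, as the columns of one matrix. Let $R=\CC^N$ be the reference system of the code, and let $c$ be the constant of Lemma~\ref{lem:gauss}.

\begin{proposition}\label{prop:X}
Assume $N\le|A|$ and (\ref{eq:budget}). There is a random linear map $X:R\to A$ such that, for all $S\in\cS$ and all operators $Y$ on $A$,
\[
 X^\dagger SX=(\tr S)\one^R,\qquad \EE XX^\dagger\le2N\,\one^A,\qquad
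 \EE\|X^\dagger YX-(\tr Y)\one^R\|_2^2\le9N^2\|Y\|_2^2 .
\]
\end{proposition}

\begin{pf}
Regard $R\ox A$ as $\RR^d$ with $d=2N|A|$. A Hermitian operator $Z$ becomes a real symmetric matrix $Z_\RR$, with $\tr Z_\RR=2\tr Z$ and $\|Z_\RR\|_2^2=2\|Z\|_2^2$. Let $\cL$ be the image of $\Herm(R)\ox\cS$. The squares of an orthonormal basis of $\Herm(R)$ sum to $N\one$, so $\ell(\cL)=N\ell(\cS)/2$. Since $\ln d\le2\log(2|A|)$, Lemma~\ref{lem:gauss} applies.

Read $y/\sqrt2$ as a complex vector $\ket v=\sum_j\ket j\ket{v_j}$. Then $\bra vZ\ket v=\tr Z$ for $Z\in\Herm(R)\ox\cS$, and $\EE|\bra vZ\ket v-\tr Z|^2\le9\|Z\|_2^2$ for Hermitian $Z$. Splitting into real and imaginary parts extends the first statement to the complex span, and the second to all $Z$. Also $\EE\bra vZ\ket v\le2\tr Z$ for $Z\ge0$. Put $X=\sum_j\ket{v_j}\bra j$. All three claims follow from $(X^\dagger YX)_{jk}=\bra v(\ket j\bra k\ox Y)\ket v$.
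\end{pf}

Let $\Gamma=\sqrt\rho\,\overline X$, where the bar denotes entrywise conjugation. As $N\le|A|$, there is a polar decomposition $\Gamma=U|\Gamma|$ with an isometry $U:\CC^N\to A'$. This isometry is the encoder. For independent Gaussian columns it is the encoder of \cite{HSW}.

\section{Performance analysis}\label{sec:analysis}

For positive semidefinite operators, not necessarily normalised, the Bures distance $b$ is given by $b(\mu,\nu)^2=\tr\mu+\tr\nu-2\|\sqrt\mu\sqrt\nu\|_1$. By Uhlmann's theorem it is the least distance between purifications, and so it does not increase under partial trace.

\medskip
\begin{pf}[ of Theorem~\ref{thm:oneshot}]
We first analyse the unnormalised vector
\[
 \ket\Psi^{RBE}=(\one\ox V\Gamma)\ket{\Phi_N}=N^{-1/2}X^\dagger\ket\psi^{ABE}.
\]
Put $\pi=\one^R/N$ and $b=b(\Psi^{RE},\pi\ox\sigma)$. For operators $Y$ on $AE$, define
\[
 \cF(Y)=\tfrac1N\bigl(X^\dagger YX-\one^R\ox\tr_AY\bigr).
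\]
The first property in Proposition~\ref{prop:X} gives $\cF(\theta)=0$. Therefore
\[
 \Psi^{RE}-\pi\ox\sigma=\cF(\psi^{AE})=\cF(\xi)+\cF(\zeta),
\]
and Lemma~\ref{lem:bures} yields $b^2\le N\|\cF(\xi)\|_\sigma^2+2\|\cF(\zeta)\|_1$.

The third property, applied to each block $\xi_{ef}$, gives $\EE\|\cF(\xi)\|_\sigma^2\le9\|\xi\|_\sigma^2$. The second, applied to the positive and negative parts of $\zeta$, gives $\EE\|X^\dagger\zeta X\|_1\le2N\|\zeta\|_1$, and hence $\EE\|\cF(\zeta)\|_1\le3\|\zeta\|_1$. We may thus fix $X$ with
\begin{equation}\label{eq:b}
 b^2\le9N\|\xi\|_\sigma^2+6\|\zeta\|_1 .
\end{equation}

By Uhlmann's theorem there are an isometry $W:B\to\CC^N\ox B'$ and a purification $\ket\chi^{B'E}$ of $\sigma$ such that $W\ket\Psi$ is at distance $b$ from $\ket{\Phi_N}\ket\chi$. The decoder applies $W$ and discards $B'$.

It remains to replace $\Gamma$ by $U$. Since $\Psi^R=(\Gamma^\dagger\Gamma)^T/N$,
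\[
 \bigl\|(\one\ox(\Gamma-U))\ket{\Phi_N}\bigr\|^2=\tfrac1N\bigl\||\Gamma|-\one\bigr\|_2^2=b(\Psi^R,\pi)^2\le b^2 .
\]
So the actual final state $(\one\ox WVU)\ket{\Phi_N}$ is within $2b$ of a vector annihilated by $\one-\Phi_N$. Its error is at most $4b^2$, and (\ref{eq:b}) completes the proof.
\end{pf}

\section{Conclusion}

Constrained Gaussian codes extend the random coding bound for entanglement transmission to all Gallager parameters $s\ge1$, for every channel and input state. For $0<s\le1$, the one-shot theorem improves the bound by a power of $n$ whenever $\psi^{AE}$ and $\one\ox\sigma$ do not commute.

We prove no converse at low rates, so the reliability function there remains open. As with Barg's bound, the range $s>1$ may bring no gain for noisy channels. The constants are not optimised, the value of $c$ given by our proof is very small, and the construction is not claimed to be efficient.

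\appendix

\section{Miscellaneous lemmas}\label{app:misc}

In the first lemma, $\|\cdot\|_\sigma$ is defined with $R$ in place of $A$. The operator $M$ in its proof is that of Fuchs and Caves \cite{FC}.

\begin{lemma}[Bures distance]\label{lem:bures}
Let $\mu\ge0$ act on $RE$, let $\nu=\one^R/N\ox\sigma$, and suppose that $\mu-\nu=Y+Z$ with $Y,Z$ Hermitian. Then $b(\mu,\nu)^2\le N\|Y\|_\sigma^2+2\|Z\|_1$.
\end{lemma}

\begin{pf}
Let $M=\nu^{-1/2}(\nu^{1/2}\mu\,\nu^{1/2})^{1/2}\nu^{-1/2}\ge0$. Then $\mu=M\nu M$ and $b^2=\tr\nu(M-\one)^2$. The operator $T=(M-\one)(M+\one)^{-1}$ satisfies
\[
 \|T\|\le1,\qquad \tr\nu T^2\le b^2,\qquad \tr T(\mu-\nu)=\tr\nu T(M^2-\one)=b^2 .
\]
Since $\tr\nu T^2=\sum_{e,f}\frac{\sigma_e+\sigma_f}{2N}\|T_{ef}\|_2^2$, the Cauchy--Schwarz inequality gives
\[
 b^2=\tr TY+\tr TZ\le b\sqrt N\,\|Y\|_\sigma+\|Z\|_1\le\tfrac12b^2+\tfrac12N\|Y\|_\sigma^2+\|Z\|_1 .
\]
\end{pf}

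Let $\delta_N(\psi)=\min\{N\|\xi\|_\sigma^2+\|\psi^{AE}-\xi\|_1\}$, the minimum being over Hermitian $\xi$. With $\cS=\{0\}$, Theorem~\ref{thm:oneshot} says that $\err(\cN,N)\le36\,\delta_N(\psi)$. The following argument is in the spirit of \cite{RT}.

\begin{lemma}[Duality]\label{lem:dual}
(i) If $\psi^{AE}\le\xi+\zeta$ with $\xi,\zeta$ Hermitian, then $\delta_N(\psi)\le N\|\xi\|_\sigma^2+\|\zeta\|_1$.

(ii) For $0<s\le1$, we have $\delta_N(\psi)\le N^s2^{-E_0(s)}$.

(iii) Under the assumptions (\ref{eq:hsw}), we have $N\le|A|$ and $\delta_N(\psi)\le4(\epsilon+\eta)$.
\end{lemma}

\begin{pf}
Write the trace norm as a maximum over Hermitian contractions $T$, and apply the minimax theorem. Minimising over $\xi$ gives
\begin{equation}\label{eq:dual}
 \delta_N(\psi)=\max_{0\le T\le\one}\Bigl\{\tr T\psi^{AE}-\frac1{4N}\tr\omega T^2\Bigr\}.
\end{equation}
We have restricted to $T\ge0$ because passing to the positive part cannot decrease the objective. Now (i) follows from $\tr T\xi\le N\|\xi\|_\sigma^2+\frac1{4N}\tr\omega T^2$ and $\tr T\zeta\le\|\zeta\|_1$.

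For (ii), let $p_i$ and $q_i$ be the diagonal entries of $\psi^{AE}$ and $\omega$ in an eigenbasis of $T$. The objective in (\ref{eq:dual}) is at most $\sum_i\min\{p_i,Np_i^2/q_i\}\le N^s\sum_ip_i^{1+s}q_i^{-s}$. The last sum is at most $2^{-E_0(s)}$, by data processing for the sandwiched R\'enyi divergence \cite{MDSFT}.

For (iii), first note that $N\le\Delta\le|A|$. Let $k=\operatorname{rank}P^E$, and let $Q$ project onto $k$ leading eigenvectors of $\sigma$, or onto all of them if there are fewer. Then $\tr\sigma Q\ge1-\epsilon$. Put $\ket{\psi_1}=(P^B\ox Q)\ket\psi$ and $\ket{\psi_0}=\ket\psi-\ket{\psi_1}$. We have $\tr\psi_0\le2\epsilon$ and $\psi^{AE}\le2\psi_1^{AE}+2\psi_0^{AE}$. Moreover $\|\psi_1^{AE}\|=\|\psi_1^B\|\le1/D$ and $\psi_1^E\le Q\sigma Q$, so
\[
 \|\psi_1^{AE}\|_\sigma^2\le\tr\omega^{-1}(\psi_1^{AE})^2\le D^{-1}\tr\sigma^{-1}\psi_1^E\le k/D .
\]
Now apply (i).
\end{pf}

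\begin{lemma}[Choice of the constraints]\label{lem:head}
For all $s\ge1$ and $\kappa>0$ there are a subspace $\cS\subseteq\Herm(A)$ and a Hermitian $\xi$ with $\psi^{AE}-\xi\in\cS\ox\Herm(E)$, such that
\[
 \ell(\cS)\le\kappa,\qquad\|\xi\|_\sigma^2\le4\,(2/\kappa)^{s-1}\tr W_s^{\,s}.
\]
\end{lemma}

\begin{pf}
For $s=1$ take $\cS=\{0\}$ and $\xi=\psi^{AE}$. Let $s>1$ and $\alpha=1/s$. We work with symmetric operators on the real Hilbert space $\Herm(A)$. Let $G$ be the one with eigenvectors $F_a$ and eigenvalues $\lambda_a$, vanishing on their orthogonal complement. For $Y\ge0$ on $A$, let $J_Y(S)=(YS+SY)/2$.

If $\Pi$ has an orthonormal eigenbasis $(S_b)$ with eigenvalues $\pi_b$, put $w(\Pi)=\sum_b\pi_bS_b^2$. Then $\tr Yw(\Pi)=\tr\Pi J_Y$, so $w$ is a linear and positive map. Also $w(G^\alpha)=W_s$. Consider the semidefinite program
\[
 m=\min\bigl\{\tr(\one-\Pi)G:\ 0\le\Pi\le\one,\ w(\Pi)\le\tfrac\kappa2\one\bigr\}.
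\]
It is strictly feasible, so by Lagrange duality
\[
 m=\sup_{Y\ge0}\ \min_{0\le\Pi\le\one}\bigl\{\tr(\one-\Pi)G+\tr\Pi J_Y-\tfrac\kappa2\tr Y\bigr\}
 \le\sup_{Y\ge0}\bigl\{\tr G^\alpha J_Y^{1-\alpha}-\tfrac\kappa2\tr Y\bigr\}.
\]
Here we used the inequality $\min_{0\le\Pi\le\one}\tr[(\one-\Pi)G+\Pi J]\le\tr G^\alpha J^{1-\alpha}$, valid for all $G,J\ge0$ \cite{Aud}.

The eigenvalues of $J_Y$ are the numbers $(y_i+y_j)/2$, where $y_i$ are those of $Y$, and $J_{Y^{1-\alpha}}$ has the same eigenvectors. Subadditivity of $y\mapsto y^{1-\alpha}$ therefore gives $J_Y^{1-\alpha}\le2^\alpha J_{Y^{1-\alpha}}$. By Young's inequality for the trace,
\[
 \tr G^\alpha J_Y^{1-\alpha}\le2^\alpha\tr W_sY^{1-\alpha}
 \le2\alpha\,(2/\kappa)^{s-1}\tr W_s^{\,s}+(1-\alpha)\tfrac\kappa2\tr Y .
\]
Hence $m\le2(2/\kappa)^{s-1}\tr W_s^{\,s}$.

Take an optimal $\Pi$. Let $P$ be its spectral projector for $[1/2,1]$, and let $\cS$ be the range of $P$. From $P\le2\Pi$ we get $\ell(\cS)=\|w(P)\|\le\kappa$. Put $\xi=((\one-P)\ox\mathrm{id})\psi^{AE}$. From $\one-P\le2(\one-\Pi)$ we get
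\[
 \|\xi\|_\sigma^2\le\|\omega^{-1/4}\xi\,\omega^{-1/4}\|_2^2=\tr(\one-P)G\le2m .
\]
\end{pf}

The next proof splits a square root of the state according to the ratio of the eigenvalues of two operators. A splitting of this kind was used for hypothesis testing by Li \cite{Li}.

\begin{lemma}[Prefactor]\label{lem:prefactor}
Suppose that $[\psi^{AE},\omega]\ne0$. For $0<s<1$ and all $n,N\ge1$,
\[
 \delta_N(\psi^{\ox n})\le C\,n^{-(1+s)/2}N^s2^{-nE_0(s)},\qquad
 \delta_N(\psi^{\ox n})\le C\,n^{-1/2}N\,2^{-nE_0(1)},
\]
where $C$ depends only on $\psi$ and $s$.
\end{lemma}

\begin{pf}
The constant $C$ may change from line to line. Let $a=s/(2+2s)\in(0,1/4)$, and consider the state $\tau=2^{E_0(s)}(\omega^{-a}\psi^{AE}\omega^{-a})^{1+s}$. It does not commute with $\omega$. Write $\omega_n$ and $\tau_n$ for the $n$-th tensor powers; all powers of $\tau_n$ are taken to vanish on its kernel. Then
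\[
 (\psi^{AE})^{\ox n}=K\,vv^\dagger,\qquad v=\omega_n^{a}\tau_n^{1/2-a},\qquad K=2^{-nE_0(s)/(1+s)}.
\]
For $k\in\mathbb Z$, let $P_k$ and $Q_k$ be the spectral projectors of $\omega_n$ and $\tau_n$ for the interval $[e^k,e^{k+1})$. We claim that, uniformly in $j\in\mathbb Z$,
\begin{equation}\label{eq:overlap}
 \sum_ke^k\|P_{k+j}Q_k\|_4^4\le\frac Cn,\qquad
 \sum_ke^k\|P_{k+j}Q_k\|_2^2\le\frac C{\sqrt n}.
\end{equation}
The second bound follows from the first by Cauchy--Schwarz, because $\|P_{k+j}Q_k\|_2^2\le(\tr Q_k)^{1/2}\|P_{k+j}Q_k\|_4^2$ and $\sum_ke^k\tr Q_k\le1$.

To prove the first, let $\varphi(t)=\|\tau^{1/2}\omega^{it}\tau^{1/2}\|_1$. This is the root fidelity of $\tau$ and $\omega^{it}\tau\omega^{-it}$. As $[\ln\omega,\tau]\ne0$, there are $c_1>0$ and $0<t_0\le1/2$ with
\[
 \varphi(t)^2\le1-\tfrac14\|\omega^{it}\tau\omega^{-it}-\tau\|_1^2\le e^{-c_1t^2}\qquad(|t|\le t_0).
\]
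Let $t$ be uniform on $[-t_0/2,t_0/2]$, and put $u=\EE\bigl[e^{-ijt}\omega_n^{it}\tau_n^{1/4-it}\bigr]$ and $Y_k=P_{k+j}\tau_n^{1/4}Q_k$. Then
\[
 P_{k+j}uQ_k=\EE\bigl[(e^{-k-j}\omega_n)^{it}\,Y_k\,(e^{-k}\tau_n)^{-it}\bigr].
\]
On the ranges of $P_{k+j}$ and $Q_k$ respectively, the two outer factors are unitaries within $1/4$ of the identity. Hence $\|P_{k+j}uQ_k\|_4\ge\frac12\|Y_k\|_4\ge\frac12e^{k/4}\|P_{k+j}Q_k\|_4$. Extracting a block diagonal does not increase a Schatten norm, so the first sum in (\ref{eq:overlap}) is at most $16\|u\|_4^4$.

Expand $\|u\|_4^4=\tr uu^\dagger uu^\dagger$ using independent copies $t_1,\dots,t_4$ of $t$. The integrand has modulus
\[
 \bigl|\tr\omega^{i(t_1-t_4)}\tau^{1/2-i(t_1-t_2)}\omega^{i(t_3-t_2)}\tau^{1/2-i(t_3-t_4)}\bigr|^n
 \le\min\{\varphi(t_1-t_4),\varphi(t_3-t_2)\}^n .
\]
The two differences on the right are independent, lie in $[-t_0,t_0]$, and have densities at most $1/t_0$. Bounding the minimum by the geometric mean gives
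\[
 \|u\|_4^4\le\Bigl(t_0^{-1}\int_\RR e^{-c_1nt^2/4}\,dt\Bigr)^2=\frac Cn ,
\]
which proves (\ref{eq:overlap}).

Now let $v_j=\sum_kP_{k+j}vQ_k$, so that $v=\sum_jv_j$. The blocks of $v_j$ have mutually orthogonal ranges and mutually orthogonal supports. Bounding the powers of $\omega_n$ and $\tau_n$ on each block, and using (\ref{eq:overlap}), we get
\[
 \|v_j\|_2\le Ce^{aj}n^{-1/4},\qquad\|\omega_n^{-1/4}v_j\|_4\le Ce^{(a-1/4)j}n^{-1/4}.
\]
For an integer $J$, put $v_-=\sum_{j\le J}v_j$ and $v_+=v-v_-$. We have $vv^\dagger\le2v_-v_-^\dagger+2v_+v_+^\dagger$. Apply Lemma~\ref{lem:dual}(i) and sum the two geometric series. With $K'=K/\sqrt n$, this gives
\[
 \delta_N(\psi^{\ox n})\le2K\|v_-\|_2^2+4NK^2\|\omega_n^{-1/4}v_+\|_4^4
 \le CK'e^{2aJ}\bigl(1+NK'e^{-(1-2a)J}\bigr).
\]
Choose $J$ so that $e^{(1-2a)J}$ is within a factor $e$ of $NK'$. As $2a/(1-2a)=s$, the bound becomes $CN^sK'^{\,1+s}$, which is the first assertion.

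For the second, take $\xi=(\psi^{AE})^{\ox n}$. By the definition of the norm,
\[
 \|\xi\|_{\sigma^{\ox n}}^2=2^{-nE_0(1)}\,\EE\operatorname{sech}(\Sigma_n/2).
\]
Here $\Sigma_n$ is a sum of $n$ independent copies of $\ln(\sigma_e/\sigma_f)$, where $(e,f)$ is drawn with probability proportional to $\|\psi^{AE}_{ef}\|_2^2/\sqrt{\sigma_e\sigma_f}$. The summands are symmetric, and they are not identically zero because $[\psi^{AE},\omega]\ne0$. By the Berry--Esseen theorem, $\Sigma_n$ lies in any given unit interval with probability at most $C/\sqrt n$. Summing over unit intervals proves the claim.
\end{pf}

\begin{pf}[ of Proposition~\ref{prop:barg}]
By continuity we may assume $s>1$; put $\alpha=1/s$. Extend the operator $G$ from the proof of Lemma~\ref{lem:head} complex-linearly to all operators on $A$, and let $L_\tau$ be left multiplication by a state $\tau$. By H\"older duality,
\[
 \|W_s\|_s=\max_\tau\tr W_s\tau^{1-\alpha}=\max_\tau\tr G^\alpha L_\tau^{1-\alpha}.
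\]
The last trace is jointly concave in $G$ and $L_\tau$ \cite{Lieb}. So it does not decrease when both are averaged over the conjugation action of the Weyl operators. This averaging turns $L_\tau$ into $\one/q$, and $G$ into its diagonal in the basis $U_g/\sqrt q$. Up to relabelling, the diagonal entries are $z_g/q$, where
\[
 z_g=\|\sigma^{-1/4}\cN^c(U_g/q)\,\sigma^{-1/4}\|_2^2
\]
and $\cN^c$ is the complementary channel. Therefore $\|W_s\|_s\le q^{-1}\sum_gz_g^{\alpha}$.

Let $\tilde z_g$ be the same quantity for the twirled channel. Using its Stinespring isometry $\sum_h\sqrt{p_h}\,U_h\ox\ket h$, we find $\tilde z_g=\sum_h\sqrt{p_hp_{h+g}}$. The environment of the twirled channel can simulate the channel
\[
 Y\mapsto q^{-2}\sum_k\ket k\bra k\ox\cN^c(U_kYU_k^\dagger).
\]
Since $U_kU_gU_k^\dagger$ is $U_g$ times a phase, using this channel in place of $\cN^c$, with its own output for $\one/q$ in place of $\sigma$, leaves $z_g$ unchanged. Finally, $\|\sigma^{-1/4}Y\sigma^{-1/4}\|_2$ does not increase when one channel is applied to both $Y$ and $\sigma$ \cite{Petz}. Hence $z_g\le\tilde z_g$, and $E_x(s)=-s\log\|W_s\|_s\ge E_{\rm st}(s)$.
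\end{pf}

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

If $\cL=\{0\}$, a standard Gaussian vector will do. Otherwise let $(L_a)$ be an orthonormal basis of $\cL$, and write $\ell=\ell(\cL)$. Throughout, $g$ is standard Gaussian in $\RR^d$, $|\cdot|$ is the Euclidean norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Let $p$ be the least even integer with $p\ge2\ln d$, so that $\ln(2d)\le p\le5\ln d$. Put
\[
 \kappa=\sqrt{p\ell}\le\sqrt{5c},\qquad\beta=(2d)^{-20}.
\]
Choose $c$ so that $640\sqrt{5c}\le e^{-20}$. Then $(640\kappa)^p\le\beta$. For a random matrix $Z$, write $\|Z\|_{(p)}=(\EE\|Z\|^p)^{1/p}$.

We use the Gaussian Poincar\'e inequality $\operatorname{Var}f(g)\le\EE|\nabla f(g)|^2$, and the following standard matrix version of it.

\begin{lemma}\label{lem:conc}
Let $x$ be a $K$-Lipschitz function of $g$ with values in a Euclidean space. Let $F$ be a polynomial map from that space to the real symmetric matrices of some size at most $e^p$. Then
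\[
 \|F(x)-\EE F(x)\|_{(p)}\le5K\sqrt p\ \Bigl\|\sum_j(\partial_jF(x))^2\Bigr\|_{(p)}^{1/2}.
\]
\end{lemma}

\begin{pf}
Let $g'$ be an independent copy of $g$, and let $Z_i=\partial F(x(g))/\partial g_i$. The Maurey--Pisier inequality \cite{Pisier} bounds the left side by $\frac\pi2\|\sum_ig_i'Z_i\|_{(p)}$. Conditionally on $g$, the noncommutative Khintchine inequality \cite{Buchholz} gives $\EE\tr(\sum_ig_i'Z_i)^p\le p^{p/2}\tr(\sum_iZ_i^2)^{p/2}$. The Jacobian of $x$ has norm at most $K$, so $\sum_iZ_i^2\le K^2\sum_j(\partial_jF(x))^2$. Bound the trace by $e^p$ times the norm, and use $e\pi/2<5$.
\end{pf}

The next lemma says that our quadratic equations are well conditioned at a typical value of any isotropic Lipschitz image of $g$.

\begin{lemma}\label{lem:cond}
Let $x\in\RR^d$ be a $2$-Lipschitz function of $g$ with $\EE xx^T=\one$. With probability at least $1-\beta$,
\begin{equation}\label{eq:good}
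 |\Lambda x|\ge\tfrac12\|\Lambda\|_2\qquad\text{for all }\Lambda\in\cL .
\end{equation}
\end{lemma}

\begin{pf}
For a word $w=(a_1,\dots,a_k)$ of length $k\ge0$, put $L_w=\ell^{-k/2}L_{a_1}\cdots L_{a_k}$. In sums over words of a fixed length, $\sum_wL_wL_w^T\le\one$ and $\sum_wL_w^TL_w\le\one$. In particular, for any vectors $u_w$,
\begin{equation}\label{eq:row}
 \Bigl|\sum_wL_w^Tu_w\Bigr|^2\le\sum_w|u_w|^2 .
\end{equation}
Let $M_k(x)$ be the linear map on $\cL$ given by $\Lambda\mapsto(\Lambda L_wx)_{|w|=k}$, and let $Z_k=M_k(x)^TM_k(x)$. This matrix has size $\dim\cL\le d^2\le e^p$. It satisfies $\|Z_k\|\le|x|^2$, $\EE Z_k\le\one$ and $\EE Z_0=\one$.

We have $\partial_jZ_k=T_j+T_j^T$, where $T_j=M_k(e_j)^TM_k(x)$ and $(e_j)$ is the standard basis. Taking coordinates in the basis $(L_a)$ and using (\ref{eq:row}),
\begin{align*}
 \sum_j\|T_j\Lambda\|_2^2&=\sum_a\Bigl|\sum_wL_w^TL_a\Lambda L_wx\Bigr|^2
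   \le\sum_{a,w}|L_a\Lambda L_wx|^2\le\ell\,\langle\Lambda,Z_k\Lambda\rangle,\\
 \sum_j\|T_j^T\Lambda\|_2^2&=\sum_a\Bigl|\sum_wL_w^T\Lambda L_aL_wx\Bigr|^2
   \le\sum_{a,w}|\Lambda L_aL_wx|^2=\ell\,\langle\Lambda,Z_{k+1}\Lambda\rangle .
\end{align*}
Hence $\sum_j(\partial_jZ_k)^2\le2\ell(Z_k+Z_{k+1})$.

The number $z=\sup_k\|Z_k\|_{(p)}$ is finite, because $\|Z_k\|\le|x|^2$. Lemma~\ref{lem:conc} gives $\|Z_k-\EE Z_k\|_{(p)}\le20\kappa\sqrt z$ for every $k$. So $z\le1+\sqrt z$, which implies $z\le4$, and then $\|Z_0-\one\|_{(p)}\le40\kappa$. By Markov's inequality, $Z_0\ge\one/4$ except with probability at most $(54\kappa)^p\le\beta$. This is (\ref{eq:good}).
\end{pf}

\begin{pf}[ of Lemma~\ref{lem:gauss}]
Let $P_\cL$ be the orthogonal projection onto $\cL$, and put $Q(x)=P_\cL(xx^T-\one)$. The equations to be solved are $Q(y)=0$. We move a Gaussian vector towards their solution set by a penalised minimisation, and tune its covariance so that the result is exactly isotropic.

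\emph{Step 1: the penalised problem.} For $0\le t\le1/8$, let
\[
 \cK_t=\{\Lambda\in\cL:\|\Lambda\|\le t\},\qquad
 f_t(x)=\max_{\Lambda\in\cK_t}\langle\Lambda,Q(x)\rangle=\max_{\Lambda\in\cK_t}(x^T\Lambda x-\tr\Lambda).
\]
The function $f_t(x)+t|x|^2$ is convex. Thus $|x-z|^2+f_t(x)$ is strongly convex in $x$, and has a unique minimiser $x_t(z)$. This minimiser is odd and $(1-t)^{-1}$-Lipschitz in $z$, and it is jointly continuous in $(t,z)$. The minimax theorem provides a saddle point, that is, a multiplier $\Lambda\in\cK_t$ such that $x=x_t(z)$ satisfies
\begin{equation}\label{eq:kkt}
 z=x+\Lambda x,\qquad f_t(x)=\langle\Lambda,Q(x)\rangle .
\end{equation}
For symmetric $T$ with $\|T-\one\|\le1/2$, take $z=Tg$ and $x=x_t(Tg)$. Then $x$ is an odd, $2$-Lipschitz function of $g$, and so $|x|\le2|g|$. By dominated convergence, $\Sigma(t,T)=\EE xx^T$ is continuous.

\emph{Step 2: the multiplier.} Suppose that $\Sigma(t,T)=\one$. Let $\Omega$ be the set of $g$ for which (\ref{eq:good}) holds. It is symmetric, and $\Pr(\Omega^c)\le\beta$ by Lemma~\ref{lem:cond}. On $\Omega$, the first equation in (\ref{eq:kkt}) determines $\Lambda$, which is therefore even in $g$. For $g,g'\in\Omega$,
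\[
 (\Lambda-\Lambda')x=T(g-g')-(\one+\Lambda')(x-x').
\]
The right side has length at most $4|g-g'|$, so (\ref{eq:good}) gives $\|\Lambda-\Lambda'\|_2\le8|g-g'|$. Extend $\Lambda$ by Kirszbraun's theorem, project onto the convex set $\cK_t$, and average over $\pm g$. This gives an even, $8$-Lipschitz map $\Lambda:\RR^d\to\cK_t$ that satisfies (\ref{eq:kkt}) on $\Omega$.

\emph{Step 3: isotropy can be achieved.} Still assuming $\Sigma(t,T)=\one$, fix a unit vector $u$. The function $u^T\Lambda x$ is odd, so it has mean zero. Its gradient in $g$ has length at most $2t+8(\sum_a(u^TL_ax)^2)^{1/2}$. Also $\EE\sum_a(u^TL_ax)^2=\sum_a|L_au|^2\le\ell$. By the Poincar\'e inequality, the $L^2$ norm of $u^T\Lambda x$ is at most $1/4+8\sqrt\ell$.

On $\Omega$ we have $Tg-x=\Lambda x$. Off $\Omega$, Step 1 still gives $|Tg-x|\le|x|/8\le|g|/4$. The $L^2$ norms of $u^TTg$ and $u^Tx$ are $|Tu|$ and $1$. Using $\EE|g|^4\le2d^2$, we obtain
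\[
 \bigl||Tu|-1\bigr|\le\tfrac14+8\sqrt\ell+\tfrac14(2d^2\beta)^{1/4}<\tfrac12 .
\]
As $T$ is positive definite, it follows that $\|T-\one\|<1/2$.

So for every $t\in[0,1/8]$, the map $T\mapsto\Sigma(t,T)-\one$ has no zero on the boundary of the ball $\|T-\one\|\le1/2$ in the space of symmetric matrices. At $t=0$ this map is $T^2-\one$. Its only zero in the ball is $T=\one$, where its derivative is twice the identity, so its Brouwer degree is one. By homotopy invariance there is a $T$ with $\Sigma(1/8,T)=\one$. Fix this $T$, and fix $t=1/8$.

\emph{Step 4: the equations nearly hold.} Let $\Lambda_0=\EE\Lambda\in\cK_t$. Apply Lemma~\ref{lem:conc} to the coordinates of $\Lambda$ in the basis $(L_a)$, with $F$ the linear map that reassembles the matrix. It gives $\|\Lambda-\Lambda_0\|_{(p)}\le40\kappa$. Hence
\[
 \Omega_1=\Omega\cap\{\|\Lambda-\Lambda_0\|\le1/16\}
\]
has probability at least $1-2\beta$.

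Write $f=f_t(x)\ge0$ and $Q=Q(x)$. On $\Omega_1$ we have $2(\Lambda-\Lambda_0)\in\cK_t$, and so
\[
 \langle\Lambda_0,Q\rangle=f-\langle\Lambda-\Lambda_0,Q\rangle\ge f/2 .
\]
Everywhere, $\langle\Lambda_0,Q\rangle\ge-f$. Isotropy gives $\EE Q=0$, and therefore $\EE f\le3\,\EE[f\,1_{\Omega_1^c}]$. From the definition of $f_t$, we have $\|Q\|_2\le8f\le4|g|^2+d$. The last variable has $L^2$ norm at most $7d$. Thus $\EE\|Q\|_2\le21d\sqrt{2\beta}$, and by Markov's inequality
\[
 \Omega_2=\Omega\cap\{\|Q\|_2\le1/64\}
\]
has probability at least $0.99$.

\emph{Step 5: exact solution.} On $\Omega_2$, let $M:\cL\to\RR^d$ be the map $L\mapsto Lx$. Then
\[
 Q(x+h)=Q+2M^Th+P_\cL(hh^T).
\]
By (\ref{eq:good}), the right inverse $M(M^TM)^{-1}$ of $M^T$ has norm at most $2$. So
\[
 h\mapsto-\tfrac12M(M^TM)^{-1}\bigl(Q+P_\cL(hh^T)\bigr)
\]
maps the ball $|h|\le1/32$ into itself, with Lipschitz constant at most $1/16$. Its fixed point $h$ is a measurable function of $g$, and $Q(x+h)=0$. Let $y$ have the distribution of $x+h$ conditioned on $\Omega_2$.

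It remains to check the moments. For a unit vector $u$, we have $\EE(u^Ty)^2\le(1+1/32)^2/0.99\le2$. For symmetric $Y$, the variable $x^TYx$ has mean $\tr Y$. By the Poincar\'e inequality its variance is at most $16\,\EE|Yx|^2=16\|Y\|_2^2$. Replacing $x$ by $x+h$ changes it by at most $|Yx|/16+\|Y\|_2/1024$. Hence
\[
 \EE(y^TYy-\tr Y)^2\le\frac{(4+1/16+1/1024)^2}{0.99}\,\|Y\|_2^2\le18\|Y\|_2^2 .
\]
\end{pf}

\end{document}
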